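# Monotone Bifunctions That Force Strong Convergence of the Extragradient Method for Quasi-equilibrium Problems in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Mohammadi and Zamani Eskandani gave three conditions on a bifunction, each of which makes their extragradient method converge strongly for every demiclosed quasi-nonexpansive constraint mapping that fixes an equilibrium point. Among monotone bifunctions satisfying their convexity, semicontinuity and Lipschitz-type assumptions, we determine all those with this property, in every Hadamard space. The condition is that each bounded curve which Δ-converges to an equilibrium point, while staying away from it, has infinite length when weighted by the square root of a gap function. Whenever it fails, we construct a continuous constraint mapping for which strong convergence fails. In Hilbert spaces the condition is equivalent to bounded well-posedness, and the constraint mapping can be chosen firmly nonexpansive. On a two-dimensional cone the condition is strictly weaker than bounded well-posedness, and we find the critical exponent for a family of ill-posed problems.

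**Keywords:** Agmon length, Extragradient method, Quasi-equilibrium problem, Strong convergence, Well-posedness.

**2020 Mathematics subject classification:** 90C33, 47J25, 49K40, 53C23.

## 1. INTRODUCTION

A complete geodesic metric space $(X,d)$ is a Hadamard space if
$$d^2(tx\oplus(1-t)y,z)\le td^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y)\tag{1.1}$$
for all $x,y,z\in X$ and $t\in[0,1]$. Here $tx\oplus(1-t)y$ is the point of the geodesic segment $[x,y]$ at distance $td(x,y)$ from $y$. In such a space the metric is convex, and the projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive (see [2, 6]). Convexity of the metric gives
$$d(v,[p,x])\le d(v,[p,y])+d(x,y).\tag{1.2}$$
We use the Cauchy–Schwarz inequality of Berg and Nikolaev [5] in the form
$$d^2(x,v)-d^2(y,v)\le d^2(x,v')-d^2(y,v')+2d(x,y)d(v,v').\tag{1.3}$$

A bounded sequence $\{u_n\}$ Δ-converges to $p$, written $u_n\xrightarrow{\Delta}p$, if $p$ is the unique minimizer of $\limsup_k d(\cdot,u_{n_k})$ for every subsequence $\{u_{n_k}\}$ (see [15]). In a Hilbert space this is weak convergence.

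**Lemma 1.1.** *A bounded sequence $\{u_n\}$ Δ-converges to $p$ if and only if*
$$\liminf_{n\to\infty}\big(d(u_n,v)-d(u_n,p)\big)\ge0,\qquad\forall v\in X.\tag{1.4}$$
*In this case $u_n'\xrightarrow{\Delta}p$ as well, provided that $d(u_n,u_n')\to0$ or that $u_n'\in[p,u_n]$ for all $n$.*

*Proof.* If (1.4) holds, then $p$ minimizes each of the functions above, and their minimizers are unique by (1.1). If (1.4) fails at $v$, then $\lim d(u_{n_k},v)<\lim d(u_{n_k},p)$ along some subsequence. Perturbations tending to zero preserve (1.4). Finally, for $u_n'\in[p,u_n]$ the triangle inequality gives $d(u_n',v)-d(u_n',p)\ge d(u_n,v)-d(u_n,p)$. □

Throughout, $C\subset X$ is nonempty, closed and convex, $f:X\times X\to\mathbb R$ and $K:C\to2^C$. The quasi-equilibrium problem asks for a point $p\in K(p)$ with $f(p,y)\ge0$ for all $y\in K(p)$. Put
$$E=\{p\in C: f(p,y)\ge0\ \ \forall y\in C\},\qquad S^*=\{p\in E:p\in K(p)\}.$$
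Mohammadi and Zamani Eskandani [17], building on Khatibzadeh and Mohebbi [14], studied an extragradient method for this problem. They assume $S^*\neq\emptyset$ and the following conditions.

B1: Each function $f(x,\cdot)$ is convex and lower semicontinuous.

B2: Each function $f(\cdot,y)$ is Δ-upper semicontinuous.

B3: For some $c_1,c_2>0$ and all $x,y,z\in X$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1d^2(x,y)+c_2d^2(y,z).$$

B4: $f$ is pseudo-monotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.

B5: The values of $K$ are nonempty, closed and convex. The mapping $Tx=P_{K(x)}x$ is quasi-nonexpansive: it has a fixed point, and $d(Tx,p)\le d(x,p)$ whenever $Tp=p$. It is also demiclosed: $v_k\xrightarrow{\Delta}v$ and $d(v_k,Tv_k)\to0$ imply $Tv=v$.

By B3 and B4 we have $f(x,x)=0$, and $f(y,p)\le0$ for $p\in E$ and $y\in C$.

Theorem 2.3 of [17] gives Δ-convergence of the method. Theorem 3.4 of [17] gives strong convergence when $f$ is strongly pseudo-monotone, strongly convex in its second variable, or strongly concave in its first. None of these three hypotheses involves $K$. We ask how far that theorem can be improved: *which bifunctions give strong convergence for every $K$?*

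Other sufficient conditions for strong convergence of related methods include bounded regularity [8], the existence of a modulus of regularity [16], and strong quasiconvexity [9]. They work by forcing approximate solutions to be close to exact ones. In the opposite direction, iterations in Hilbert space that converge only weakly were constructed by Genel and Lindenstrauss [11], Güler [12] and Hundal [13], and later in [7, 4]. In those examples the whole problem is designed for the purpose. Here the space and the bifunction are prescribed, and only the constraint and the starting point may be chosen.

We answer the question under a quantitative form of B4.

B6: For some $\kappa\ge1$ and all $x,y\in X$, $\;f(y,x)\le\kappa\max\{-f(x,y),0\}$.

Condition B6 implies B4. It holds when $f$ is monotone, that is, when $f(x,y)+f(y,x)\le0$. It also holds for the product of a monotone bifunction and a weight lying between two positive constants.

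**Definition 1.2.** An *escape curve* at $p\in C$ is a bounded curve $\gamma:[0,\infty)\to C$, parametrized by arc length, such that $\inf_t d(\gamma(t),p)>0$ and $\gamma(t_n)\xrightarrow{\Delta}p$ whenever $t_n\to\infty$.

**Definition 1.3.** For $p\in E$, the *gap function* and the *Agmon length* of an escape curve are
$$W_p(x)=\sup_{v\in C}\{f(v,x)-d^2(v,[p,x])\},\qquad \mathcal A_p(\gamma)=\int_0^\infty\sqrt{W_p(\gamma(t))}\,dt .$$
We say that $f$ satisfies *condition* (A) if $\mathcal A_p(\gamma)=\infty$ for every $p\in E$ and every escape curve $\gamma$ at $p$.

The function $W_p:C\to[0,\infty]$ is lower semicontinuous by B1 and (1.2), so the integral is defined. If $f(x,y)=\varphi(y)-\varphi(x)$, then $W_p=\varphi-\min_C\varphi$. In that case $\mathcal A_p$ has the form of the length used by Agmon [1] to study decay of eigenfunctions, which explains the name.

Under B1–B3 and B6, we show in Section 2 that (A) is sufficient for strong convergence for every $K$ as above, and in Section 3 that it is necessary. Necessity needs only B4 in place of B6. Section 4 compares (A) with well-posedness and ends with examples. The last example shows that sufficiency fails if B6 is weakened to B4.

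## 2. A SUFFICIENT CONDITION FOR STRONG CONVERGENCE

In this section, we show that an orbit which does not converge strongly traces an escape curve, and that under B6 this curve has finite Agmon length. We assume B1–B4. The method of [17] is the following.

**Initialization:** Choose $z_0\in C$ and parameters such that, for some $\sigma>0$ and all $n$,
$$\sigma\le\lambda_n\le1/\sigma,\qquad \sigma\le1-2\lambda_n\max\{c_1,c_2\},\qquad\sigma\le\beta_n(1-\beta_n).$$

**Iterative Step:** From $z_n$, compute
$$w_n=P_{K(z_n)}z_n,\tag{2.1}$$
$$x_n=\beta_nz_n\oplus(1-\beta_n)w_n,\tag{2.2}$$
$$y_n=\operatorname{argmin}_{y\in C}\Big\{f(x_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\Big\},\tag{2.3}$$
$$z_{n+1}=\operatorname{argmin}_{y\in C}\Big\{f(y_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\Big\}.\tag{2.4}$$

These are exactly the parameters allowed in [17], and we fix them from now on. Note that $\sigma\le1/4$ and $1-\beta_n\ge\sigma$. If $K$ satisfies B5 and $S^*\ne\emptyset$, then $\{x_n\}$ Δ-converges to a point of $S^*$, by [17, Theorem 2.3] and its proof.

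**Definition 2.1.** The bifunction $f$ *forces strong convergence* if $\{x_n\}$ converges strongly for every $z_0\in C$ and every $K$ satisfying B5 with $S^*\neq\emptyset$.

Once a point $p\in E$ has been fixed, we write $|x|=d(x,p)$. The first lemma is the basic estimate of [14, 17], stated for an arbitrary test point.

**Lemma 2.2.** *Let $x_n\in C$ be arbitrary, and let $y_n,z_{n+1}$ be given by (2.3) and (2.4). For all $v\in C$,*
$$d^2(z_{n+1},v)\le d^2(x_n,v)+2\lambda_nf(y_n,v)-\sigma d^2(x_n,y_n)-\sigma d^2(y_n,z_{n+1}).\tag{2.5}$$

*Proof.* Compare $z_{n+1}$ with $tz_{n+1}\oplus(1-t)v$ in (2.4). Using B1 and (1.1), dividing by $1-t$ and letting $t\to1^-$, we obtain
$$2\lambda_nf(y_n,z_{n+1})+d^2(x_n,z_{n+1})+d^2(z_{n+1},v)\le2\lambda_nf(y_n,v)+d^2(x_n,v).$$
The same argument for (2.3), with test point $z_{n+1}$, gives
$$2\lambda_nf(x_n,y_n)+d^2(x_n,y_n)+d^2(y_n,z_{n+1})\le2\lambda_nf(x_n,z_{n+1})+d^2(x_n,z_{n+1}).$$
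Add the two inequalities and apply B3. □

**Lemma 2.3.** *Let $K$ satisfy B5 and let $p\in S^*$. Then $|z_{n+1}|\le|x_n|\le|z_n|$. The numbers $\varepsilon_n\ge0$ defined by $\sigma\varepsilon_n^2=|z_n|^2-|z_{n+1}|^2$ are square summable, and*
$$\max\{d(z_n,w_n),d(x_n,y_n),d(y_n,z_{n+1})\}\le\varepsilon_n,\tag{2.6}$$
$$-\sigma f(y_n,v)\le4\varepsilon_n^2+2\varepsilon_nd(v,[p,y_n]),\qquad\forall v\in C.\tag{2.7}$$

*Proof.* Since $|w_n|\le|z_n|$, (1.1) gives $|x_n|^2\le|z_n|^2-\sigma d^2(z_n,w_n)$. Together with (2.5) at $v=p$, this proves everything except (2.7).

Let $v'=(1-t)p\oplus tz_{n+1}$ be the point of $[p,z_{n+1}]$ nearest to $v$. By (1.2) and (2.6),
$$d(v,v')\le d(v,[p,y_n])+\varepsilon_n,\qquad d(x_n,z_{n+1})\le2\varepsilon_n.$$
Since $d(z_{n+1},v')=(1-t)|z_{n+1}|$, (1.1) yields
$$d^2(x_n,v')-d^2(z_{n+1},v')\le(1-t)\big(|x_n|^2-|z_{n+1}|^2\big)+td^2(x_n,z_{n+1})\le4\varepsilon_n^2.$$
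Hence (2.5) and (1.3) give
$$-2\lambda_nf(y_n,v)\le d^2(x_n,v)-d^2(z_{n+1},v)\le8\varepsilon_n^2+4\varepsilon_nd(v,[p,y_n]).$$
As $\lambda_n\ge\sigma$, (2.7) follows. □

**Theorem 2.4.** *If $f$ satisfies B1–B3, B6 and (A), then $f$ forces strong convergence.*

*Proof.* Suppose that $x_n\xrightarrow{\Delta}p\in S^*$ but the convergence is not strong. By Lemmas 1.1 and 2.3, $y_n\xrightarrow{\Delta}p$ and $|y_n|$ has a positive limit. With $\eta_n=\max\{\varepsilon_n,\varepsilon_{n+1}\}$, we have
$$d(y_n,y_{n+1})\le d(y_n,z_{n+1})+d(z_{n+1},x_{n+1})+d(x_{n+1},y_{n+1})\le3\eta_n.$$

For large $N$, the segments $[y_n,y_{n+1}]$ with $n\ge N$ stay at a fixed positive distance from $p$. Their total length is infinite, since otherwise $\{y_n\}$ would converge strongly to $p$. By Lemma 1.1, their concatenation $\gamma$, parametrized by arc length, is an escape curve at $p$.

Put $M=\kappa/\sigma$. Let $x\in[y_n,y_{n+1}]$, $v\in C$ and $D=d(v,[p,x])$. By B1, B6, (2.7) and (1.2),
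$$f(v,x)\le\max\{f(v,y_n),f(v,y_{n+1})\}\le M(10\eta_n^2+2\eta_nD)\le(10M+M^2)\eta_n^2+D^2.$$
Thus $W_p\le(10M+M^2)\eta_n^2$ on $[y_n,y_{n+1}]$, and
$$\mathcal A_p(\gamma)\le3\sqrt{10M+M^2}\sum_n\eta_n^2<\infty.$$
This contradicts (A). □

## 3. NECESSITY OF THE CONDITION

In this section, we turn an escape curve of finite Agmon length into a constraint mapping that drags the orbit along a shrunken copy of the curve. A step of length $\delta$ will bring the orbit closer to $p$ by an amount controlled by $\delta^2+W_p$. The first lemma chooses steps that make these losses summable.

**Lemma 3.1.** *If $h:[0,\infty)\to[0,\infty]$ is integrable, then there is a nondecreasing sequence $t_n\to\infty$ with*
$$\sum_n\big(h(t_n)^2+(t_{n+1}-t_n)^2\big)<\infty.$$

*Proof.* Adding $e^{-t}$, we may assume $h(t)\ge e^{-t}$. Put $s_0=0$. Given $s_n$, the continuous function $l\mapsto\int_{s_n}^{s_n+l}h-l^2$ is positive for small $l>0$ and negative for large $l$. Let $l_n>0$ be one of its zeros, and put $s_{n+1}=s_n+l_n$.

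The mean of $h$ on $[s_n,s_{n+1}]$ is $l_n$. Hence $l_n\ge e^{-s_{n+1}}$, which forces $s_n\to\infty$. Also $\sum l_n^2=\int_0^\infty h<\infty$. Choose $t_n\in[s_n,s_{n+1}]$ with $h(t_n)\le l_n$, and note that $t_{n+1}-t_n\le l_n+l_{n+1}$. □

Geodesics in $X$ may branch and need not extend, so the orbit cannot in general be placed on a prescribed curve. We measure its deviation as follows. Fix $p$ and $\rho>0$. For $|z|\le|u|=\rho$, put
$$Q(z,u)=d^2(z,u)-(\rho-|z|)^2\ge0.$$

**Lemma 3.2.** *If $|z|\le|u|=|u'|=\rho$, then*
$$(1-\sigma)Q(z,u')\le Q(z,u)+d^2(u,u')/\sigma.$$

*Proof.* Let $s=|z|/\rho$ and $m=(1-s)p\oplus su'$. By (1.1),
$$d^2(z,m)\le(1-s)s^2\rho^2+sd^2(z,u')-s(1-s)\rho^2=sQ(z,u').$$
Moreover, $d(u',m)=\rho-|z|\le d(u,m)$. Therefore (1.3) gives
$$Q(z,u')-Q(z,u)=d^2(u',z)-d^2(u,z)\le2d(u,u')\sqrt{Q(z,u')}.$$
The right-hand side is at most $\sigma Q(z,u')+d^2(u,u')/\sigma$. □

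**Theorem 3.3.** *Let $f$ satisfy B1–B4, let $p\in E$, and let $\gamma$ be an escape curve at $p$ with $\mathcal A_p(\gamma)<\infty$. Then there are $z_0\in C$ and a continuous mapping $T:C\to C$ with $\operatorname{Fix}(T)=\{p\}$ such that $K(x)=\{Tx\}$ satisfies B5 and*
$$x_n\xrightarrow{\Delta}p,\qquad\inf_nd(x_n,p)>0.$$

*Proof.* We first construct the orbit and then define $T$.

Apply Lemma 3.1 to $h=\sqrt{W_p\circ\gamma}$, and put
$$\omega_n=W_p(\gamma(t_n)),\quad\delta_n=t_{n+1}-t_n,\quad\rho=\frac{\sigma^2}4\inf_t|\gamma(t)|,\quad\tau_n=2^{-n-5}\rho .$$
We have $\sum_{n\ge0}2\rho\tau_n=\rho^2/8$. After discarding finitely many $t_n$ and renumbering the rest, we may thus assume
$$\sum_{n\ge0}\big(2\rho\tau_n+\omega_n+\delta_n^2/\sigma\big)\le\rho^2/4.\tag{3.1}$$

Let $u_n$ be the point of $[p,\gamma(t_n)]$ with $|u_n|=\rho$. It is the projection of $\gamma(t_n)$ onto the closed ball of radius $\rho$ about $p$, so $d(u_n,u_{n+1})\le\delta_n$. From B1, the inequality $f(v,p)\le0$ and the definition of $W_p$, we get
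$$f(v,u_n)\le\frac{\rho}{|\gamma(t_n)|}f(v,\gamma(t_n))\le\frac{\sigma^2}4\big(\omega_n+d^2(v,[p,u_n])\big),\qquad\forall v\in C.\tag{3.2}$$

Put $z_0=u_0$. Suppose that $z_0,\dots,z_n$ have been defined and have distance from $p$ in $[\rho/2,\rho]$. Let $w_n$ be the point of $[p,u_n]$ with $|w_n|=|z_n|-\tau_n$, and define $x_n,y_n,z_{n+1}$ by (2.2)–(2.4). By (2.5) at $v=p$ and convexity of the metric,
$$|z_{n+1}|\le|x_n|\le|z_n|-\sigma\tau_n.\tag{3.3}$$

We claim that $|z_{n+1}|\ge\rho/2$. Since
$$d(y_n,[p,u_n])\le d(y_n,w_n)\le d(x_n,y_n)+d(z_n,w_n)$$
and $\lambda_n\le1/\sigma$, (3.2) gives
$$2\lambda_nf(y_n,u_n)\le\omega_n+\sigma d^2(x_n,y_n)+\sigma d^2(z_n,w_n).$$
Define $V_k=(\rho-|z_k|)^2+(1-\sigma)Q(z_k,u_k)$. Using (2.5) at $v=u_n$, then (1.1) and $\beta_n\le1-\sigma$, we obtain
$$\begin{aligned}
d^2(z_{n+1},u_n)&\le d^2(x_n,u_n)+\sigma d^2(z_n,w_n)+\omega_n\\
&\le\beta_nd^2(z_n,u_n)+(1-\beta_n)(\rho-|z_n|+\tau_n)^2+\omega_n\\
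&\le V_n+2\rho\tau_n+\omega_n.
\end{aligned}$$
By Lemma 3.2, $V_{n+1}\le d^2(z_{n+1},u_n)+\delta_n^2/\sigma$. Consequently
$$V_{n+1}\le V_n+2\rho\tau_n+\omega_n+\delta_n^2/\sigma.$$
The same inequality holds at all earlier steps, and $V_0=0$. Hence (3.1) gives $(\rho-|z_{n+1}|)^2\le V_{n+1}\le\rho^2/4$, which proves the claim.

The construction therefore continues indefinitely, and $|x_n|\ge\rho/2$ for all $n$. By (1.1) and (3.3),
$$\sigma d^2(z_n,w_n)\le|z_n|^2-|z_{n+1}|^2\to0.$$
Since $w_n\in[p,\gamma(t_n)]$, Lemma 1.1 shows that $\{w_n\}$, $\{z_n\}$ and $\{x_n\}$ Δ-converge to $p$. In particular, $\{z_n\}$ has no strongly convergent subsequence.

Now let $B_n=\{x\in C:d(x,z_n)<\sigma\tau_n/4\}$. By (3.3), these balls have disjoint closures. They form a locally finite family, because their radii tend to zero and their centers do not accumulate. Define
$$Tx=\frac{4d(x,z_n)}{\sigma\tau_n}\,p\oplus\Big(1-\frac{4d(x,z_n)}{\sigma\tau_n}\Big)w_n\qquad(x\in B_n),$$
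and $Tx=p$ outside $\bigcup_nB_n$. Then $T$ is continuous and $Tz_n=w_n$, so our sequences are generated by (2.1)–(2.4).

On $B_n$ we have $|x|-|Tx|\ge\tau_n/2$. Thus $Tp=p$ and $|Tx|<|x|$ for $x\neq p$. It follows that $T$ is quasi-nonexpansive with $\operatorname{Fix}(T)=\{p\}$.

Finally, suppose that $v_k\xrightarrow{\Delta}v$ and $d(v_k,Tv_k)\to0$. If infinitely many $v_k$ lie outside $\bigcup_nB_n$, they converge to $p$, so $v=p$. Otherwise $v_k\in B_{n_k}$ for all large $k$, and $d(v_k,Tv_k)\ge\tau_{n_k}/2$ forces $n_k\to\infty$. Then $d(v_k,z_{n_k})\to0$, and again $v=p$. Hence $T$ is demiclosed. □

Theorems 2.4 and 3.3 together give our main result.

**Theorem 3.4.** *Let $X$ be a Hadamard space and let $f$ satisfy B1–B3 and B6. The following statements are equivalent.*

- i) *$f$ forces strong convergence.*
- ii) *$\{x_n\}$ converges strongly for every $z_0\in C$ and every continuous single-valued $K$ that satisfies B5 and has exactly one fixed point, which lies in $E$.*
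- iii) *$f$ satisfies condition (A).*

*In particular, (i) does not depend on the choice of admissible parameters $\{\lambda_n\}$ and $\{\beta_n\}$.*

*Remark 3.5.* Every bifunction satisfying B1–B4 forces strong convergence on $C$ if and only if $C$ contains no escape curve. Indeed, the construction of $\gamma$ in Theorem 2.4 did not use B6, and for the converse we apply Theorem 3.3 to $f=0$.

There are no escape curves when bounded closed subsets of $C$ are compact. There are none in an $\mathbb R$-tree either. In a tree, if $|\gamma(t)|\ge r>0$ for all $t$, then the point $v\in[p,\gamma(t)]$ with $|v|=r/2$ is locally constant in $t$. It is therefore constant, and it violates (1.4).

## 4. THE ROLE OF WELL-POSEDNESS

In this section, we show that in Hilbert spaces condition (A) is equivalent to well-posedness, and that firmly nonexpansive constraints suffice to test it. We then show that the equivalence fails in a two-dimensional Hadamard space.

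**Definition 4.1.** A bounded sequence $\{u_k\}\subset C$ is *approximating* if there are positive numbers $\xi_k\to0$ with
$$f(u_k,v)\ge-\xi_k(1+d(u_k,v)),\qquad\forall v\in C.$$
We call $f$ *boundedly well-posed* if every approximating sequence has a strongly convergent subsequence.

When $f(x,y)=\varphi(y)-\varphi(x)$ and $E\ne\emptyset$, the approximating sequences are the bounded minimizing sequences of $\varphi$. The definition is then Tykhonov well-posedness in the generalized sense [10], restricted to bounded sequences.

The next lemma uses successive projections onto slowly turning rays, a device familiar from [11, 13].

**Lemma 4.2.** *Let $X$ be a real Hilbert space, let $0\in C$, and let $\Gamma:C\to[0,\infty]$ be convex with $\Gamma(0)=0$. Suppose that $C$ contains unit vectors $u_k\rightharpoonup0$ with $\Gamma(u_k)\to0$. For any positive numbers $\zeta_0,\zeta_1,\dots$ there is a sequence $v_j\rightharpoonup0$ in $C$ such that*
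$$\tfrac14\le\|v_j\|\le1,\qquad\Gamma(v_j)\le\zeta_j^2,\qquad\langle v_j-v_{j+1},v_i-v_{j+1}\rangle\le\zeta_j^2\quad(i>j).$$

*Proof.* First let $\{e_k\}_{k\ge0}$ be any orthonormal sequence, and put $m_k=2^{k+3}$. List the vectors
$$\cos\frac{\pi l}{2m_k}\,e_k+\sin\frac{\pi l}{2m_k}\,e_{k+1},\qquad k\ge0,\quad0\le l<m_k,$$
in lexicographic order of $(k,l)$ as $h_0,h_1,\dots$. Write $k(j)$ for the index $k$ of $h_j$. Put $r_0=1/2$, $r_{j+1}=r_j\langle h_j,h_{j+1}\rangle$ and $\hat v_j=r_jh_j$. Then
$$\frac12\ge r_j\ge\frac12\Big(1-\sum_k\frac{\pi^2}{8m_k}\Big)\ge\frac13.$$

With $k=k(j)$, write $h_{j+1}=\cos\vartheta\,e_k+\sin\vartheta\,e_{k+1}$, where $0<\vartheta\le\pi/2$. The vector $\hat v_j-\hat v_{j+1}$ is a positive multiple of $\sin\vartheta\,e_k-\cos\vartheta\,e_{k+1}$. It is orthogonal to $h_{j+1}$ and has nonpositive inner product with every later $h_i$. Hence
$$\langle\hat v_j-\hat v_{j+1},\hat v_i-\hat v_{j+1}\rangle\le0\qquad(i>j).\tag{4.1}$$

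Choose a nonincreasing sequence $\mu_k\in(0,1/12]$ with $8\mu_{k(j)}\le\zeta_j^2$ for all $j$. Passing to a subsequence of $\{u_k\}$ and applying the Gram–Schmidt process, we find an orthonormal sequence with $\|u_k-e_k\|\le\mu_k$ and $\Gamma(u_k)\le\mu_k$. Define $v_j$ by replacing each $e_k$ by $u_k$ in $\hat v_j$.

The two coefficients of $v_j$ are nonnegative and have sum at most $1$. Therefore $v_j\in C$, $v_j\rightharpoonup0$, $\Gamma(v_j)\le\mu_{k(j)}$ and $\|v_j-\hat v_j\|\le\mu_{k(j)}$. The replacement changes the left-hand side of (4.1) by at most $8\mu_{k(j)}$. □

**Theorem 4.3.** *Let $X$ be a real Hilbert space and let $f$ satisfy B1–B3 and B6. The following statements are equivalent.*

- i) *$f$ forces strong convergence.*
- ii) *$\{x_n\}$ converges strongly for every $z_0\in C$ whenever $K(x)=\{Tx\}$, where $T:C\to C$ is firmly nonexpansive and has exactly one fixed point, which lies in $E$.*
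- iii) *$f$ is boundedly well-posed.*

*Proof.* (iii)⇒(i). Let $x_n\rightharpoonup p\in S^*$. By (2.7), $\{y_n\}$ is approximating. A subsequence thus converges strongly, necessarily to $p$. Lemma 2.3 then gives $|z_n|\to0$ and $x_n\to p$.

(i)⇒(ii). A nonexpansive mapping with a fixed point satisfies B5, by the demiclosedness principle [3].

(ii)⇒(iii). Suppose that $\{u_k\}$ is approximating and has no strongly convergent subsequence. We may assume that $u_k\rightharpoonup p$ and $\|u_k-p\|\to2s>0$. By B2, $p\in E$. Replacing $f$ by $s^{-2}f(p+sx,p+sy)$ and $C$ by $(C-p)/s$ preserves the hypotheses and the algorithm. We may therefore assume $p=0$ and $\|u_k\|\to2$.

The function
$$\Gamma(x)=\sup\{f(v,x):v\in C,\ \|v\|\le1/\sigma\}$$
is nonnegative, convex and lower semicontinuous on $C$, and $\Gamma(0)=0$. By B6, $\Gamma(u_k)\to0$. By convexity, the vectors $u_k/\|u_k\|$ with $k$ large satisfy the hypotheses of Lemma 4.2.

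*Choice of $T$.* Put $\eta_j=2^{-j}/80$ and $a_1=1/4$. Successively for $j\ge0$, choose an integer $N_j\ge1$ and define $a_{j+2}$ so that
$$(1-\sigma a_{j+1})^{N_j}\le\sigma^2a_{j+1}\eta_{j+1},\qquad a_{j+2}=\tfrac12\min\{a_{j+1},\eta_j/N_j\}.\tag{4.2}$$
Put $a_0=1-\sum_{j\ge1}a_j\ge1/2$. Take a positive nonincreasing sequence $\{\zeta_j\}$ with
$$2N_j\zeta_j\le\sigma^3a_j\eta_j,\tag{4.3}$$
and let $\{v_j\}$ be given by Lemma 4.2. Define
$$D_j=\overline{\operatorname{conv}}\{v_i:i\ge j\},\qquad P_j=P_{D_j},\qquad T=\sum_{j\ge0}a_jP_j.$$

The sets $D_j$ decrease, they lie in $C$ and in the unit ball, and $\Gamma\le\zeta_j^2$ on $D_j$. Since $v_i\rightharpoonup0$, their intersection is $\{0\}$. The mapping $T:C\to C$ is firmly nonexpansive, being a convex combination of projections. We have $\|P_jx\|\le\|x\|$, with equality only for $x\in D_j$, so $\operatorname{Fix}(T)=\{0\}$.

The point $q_j=P_{j+1}v_j$ satisfies
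$$\|q_j-v_{j+1}\|^2=\langle q_j-v_j,q_j-v_{j+1}\rangle+\langle v_j-v_{j+1},q_j-v_{j+1}\rangle\le\zeta_j^2.\tag{4.4}$$

Run the method from $z_0=v_0$. Lemma 2.3 gives $\|y_n\|\le1+\sigma^{-1/2}\le1/\sigma$. Put $n_0=0$ and $n_{j+1}=n_j+N_j$. We shall prove that $z_{n_j}$ stays close to $v_j$.

*Displacement caused by $f$.* Write $d_j(x)=d(x,D_j)$. For $i<j$ we have $d_j(P_ix)\le d_j(x)$, since $P_i$ is nonexpansive and fixes $D_j$ pointwise. For $i\ge j$ we have $d_j(P_ix)=0$. Convexity of $d_j$ therefore gives
$$d_j(x_n)\le(1-\sigma a_j)d_j(z_n).$$
By (2.5) at $v=P_jx_n$,
$$d_j^2(z_{n+1})+\frac\sigma2\|z_{n+1}-x_n\|^2\le d_j^2(x_n)+\frac{2\zeta_j^2}\sigma\le\Big(d_j(x_n)+\frac{\zeta_j}\sigma\Big)^2.$$
These inequalities imply $d_j(z_n)\le(1-\sigma a_j)^nd_j(z_0)+\zeta_j/(\sigma^2a_j)$, and then
$$\|z_{n+1}-x_n\|\le\frac{(1-\sigma a_j)^n}{\sigma}d_j(z_0)+\frac{2\zeta_j}{\sigma^3a_j}.$$
Here $d_0(z_0)=0$, while $d_j(z_0)\le1$ and $n_j\ge N_{j-1}$ for $j\ge1$. Thus (4.2) and (4.3) yield
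$$\sum_{n_j\le n<n_{j+1}}\|z_{n+1}-x_n\|\le2\eta_j.\tag{4.5}$$

*Comparison with a segment.* Fix $j$, and define $\hat z_{n_j}=v_j$ and
$$\hat z_{n+1}=\hat z_n+(1-\beta_n)a_{j+1}(q_j-\hat z_n)\qquad(n_j\le n<n_{j+1}).$$
These points lie on $[v_j,q_j]\subset D_j$. Hence $P_i\hat z_n=\hat z_n$ for $i\le j$, and $P_{j+1}\hat z_n=q_j$. Also $\|P_i\hat z_n-\hat z_n\|\le1$ for all $i$. So $\hat z_{n+1}$ differs from $\beta_n\hat z_n+(1-\beta_n)T\hat z_n$ by at most $\sum_{i\ge j+2}a_i\le\eta_j/N_j$. Since $T$ is nonexpansive,
$$\|z_{n+1}-\hat z_{n+1}\|\le\|z_n-\hat z_n\|+\|z_{n+1}-x_n\|+\eta_j/N_j.$$

By (4.2)–(4.4), $\|\hat z_{n_{j+1}}-q_j\|\le\eta_j$ and $\|q_j-v_{j+1}\|\le\eta_j$. Summing over $n$ and using (4.5), we get
$$\|z_{n_{j+1}}-v_{j+1}\|\le\|z_{n_j}-v_j\|+5\eta_j.$$
Therefore $\|z_{n_j}-v_j\|\le1/8$ and $\|z_{n_j}\|\ge1/8$ for every $j$. By Lemma 2.3, $\|x_n\|\ge1/8$ for every $n$, whereas $x_n\rightharpoonup0$. This contradicts (ii). □

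We finish with three examples. The first shows that "strongly" cannot be replaced by "strictly" in [17, Theorem 3.4], even when all three conditions are imposed together.

EXAMPLE 4.4. Let $X=C=\ell^2$, with standard basis $\{e_k\}_{k\ge1}$. Let $Ae_k=e_k/k$ and
$$f(x,y)=\langle A(2x+y),y-x\rangle=\langle Ay,y\rangle+\langle Ax,y\rangle-2\langle Ax,x\rangle.$$
This bifunction is continuous, strictly convex in $y$ and strictly concave in $x$, so B1 and B2 hold. It is strictly monotone, since $f(x,y)+f(y,x)=-\langle A(x-y),x-y\rangle$. Condition B3 follows from
$$f(x,z)-f(x,y)-f(y,z)=\langle A(x-y),z-y\rangle.$$
We have $f(e_k,v)\ge-\frac3k\|v-e_k\|$, so $\{e_k\}$ is approximating. By Theorem 4.3, strong convergence fails for some firmly nonexpansive constraint mapping.

EXAMPLE 4.5. Let $X=C$ be the Euclidean cone over $[1,\infty)$. Its points are pairs $(r,\theta)$ with $r\ge0$ and $\theta\ge1$, where all pairs with $r=0$ are identified with one point $o$. The metric is
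$$d^2\big((r,\theta),(r',\theta')\big)=r^2+r'^2-2rr'\cos\min\{\pi,|\theta-\theta'|\}.$$
This is a two-dimensional Hadamard space [6, I.5.9 and II.3.14]. Two points whose angles differ by less than $\pi$ are joined by a straight segment in a planar sector. All other pairs are joined through $o$.

A bounded sequence with $\theta_n\to\infty$ Δ-converges to $o$ by (1.4). Any other bounded sequence has a strongly convergent subsequence. Hence Δ-convergence to a point other than $o$ is strong convergence. The escape curves are the bounded unit speed curves with $\inf r>0$ and $\theta\to\infty$.

For $a>0$, put
$$g(\theta)=\theta^{-a/2},\qquad\varphi(r,\theta)=r^2\theta^{-a},\qquad f_a(x,y)=\varphi(y)-\varphi(x).$$
In a planar sector, the Hessian of $rg(\theta)$ has eigenvalues $0$ and $(g+g'')/r>0$. Along a geodesic through $o$, this function is linear on each side of its minimum. Thus $rg(\theta)$ and its square $\varphi$ are convex. It follows that $f_a$ is monotone and satisfies B1–B3, with arbitrary $c_1,c_2>0$. Here $E=\{o\}$ and $W_o=\varphi$.

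The points $(1,k)$ form a minimizing sequence at distance $1$ from $o$. So for every $a>0$, the bifunction $f_a$ is not boundedly well-posed, and $\varphi$ has no modulus of regularity in the sense of [16]. Nevertheless,
$$f_a\text{ forces strong convergence if and only if }a\le2.$$
Indeed, along an escape curve with $r\ge r_*>0$ we have $r|\theta'|\le1$ almost everywhere, and so
$$\mathcal A_o(\gamma)=\int_0^\infty rg(\theta)\,dt\ge r_*^2\int_{\theta(0)}^\infty g(\theta)\,d\theta .$$
On the other hand, the curve $t\mapsto(1,1+t)$ has Agmon length $\int_1^\infty g$. Theorem 3.4 gives the assertion.

For $a>2$, one explicit nonexpansive constraint destroys strong convergence from *every* starting point $z_0\neq o$. Put $s=g/a$ and $K(x)=\{Tx\}$, where
$$T(r,\theta)=(r,\theta+s(\theta)).\tag{4.6}$$
Since $0<s\le1/2$ and $-1/2\le s'<0$, the mapping $T$ is nonexpansive and $\operatorname{Fix}(T)=\{o\}$. It is demiclosed by the description of Δ-convergence above.

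Write $z_n=(r_n,\theta_n)$, $x_n=(r_n',\theta_n')$ and $s_n=s(\theta_n)$, and suppose $r_n>0$. Plane geometry gives
$$r_n'\ge r_n\cos s_n,\qquad\theta_n'-\theta_n\ge(1-\beta_n)\sin s_n\ge\sigma s_n/2.\tag{4.7}$$
The point $z_{n+1}$ minimizes $\varphi+d^2(x_n,\cdot)/(2\lambda_n)$. It is not $o$, because this function initially decreases along $[o,x_n]$. Also $\theta_{n+1}\ge\theta_n'$, since otherwise $(r_{n+1},\theta_n')$ would give a smaller value.

The intervals $[\theta_n,\theta_n+\sigma s_n/2]$ thus have disjoint interiors, and $s\ge s_n/2$ on the $n$th interval. Hence
$$\sum_ns_n^2\le S:=\frac4\sigma\int_1^\infty s(\theta)\,d\theta<\infty.\tag{4.8}$$
Taking $v=(2r_n',\theta_n')$ in (2.5) gives $d^2(z_{n+1},v)\le r_n'^2(1+8\lambda_na^2s_n^2)$, so
$$r_{n+1}\ge2r_n'-d(z_{n+1},v)\ge r_n'(1-4\lambda_na^2s_n^2).$$
Since every $r_n$ is positive, (4.7) and (4.8) imply $\inf_nr_n>0$.

EXAMPLE 4.6. Condition B6 cannot be weakened to B4 in Theorem 2.4. On the same cone, put
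$$\psi(r,\theta)=\max\{1-r,0\}+\min\{r,1\}\theta^{-4},\qquad f(x,y)=\psi(x)(|y|-|x|),$$
where $|x|=d(x,o)$. The function $\psi$ is $5$-Lipschitz and $0<\psi\le1=\psi(o)$. Conditions B1 and B4 are clear. Condition B2 holds because $f$ is continuous and $f(x,y)\le f(o,y)$. Condition B3 holds with $c_1=c_2=5/2$, because
$$f(x,z)-f(x,y)-f(y,z)=(\psi(x)-\psi(y))(|z|-|y|).$$
We have $E=\{o\}$ and $W_o(x)\ge f(o,x)=|x|$, so (A) holds.

Now use the constraint (4.6) with $a=4$, and note that $\lambda_n<1/5$. As long as $r_n\ge3$, we have $r_n'\ge2$ and $|y_n|\ge1$, and the steps (2.3) and (2.4) are radial. Thus $\theta_{n+1}=\theta_n'$ and
$$r_{n+1}=r_n'-\lambda_n(\theta_n')^{-4}\ge e^{-s_n^2}r_n-4s_n^2.$$
The bound (4.8) applies to the partial sums over these steps, so $r_{n+1}\ge e^{-S}r_0-4S$. If $r_0\ge(3+4S)e^S$, induction gives $r_n\ge3$ for all $n$. Hence $f$ does not force strong convergence.
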